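# Sharp residual rates for anchored CQ algorithms with slowly varying step sizes in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu proved strong convergence of two anchored CQ algorithms when the differences of consecutive step sizes tend to zero. Earlier work required these differences to be summable. We determine what the weaker condition costs in speed, for relaxation parameters bounded away from zero and regularly decreasing anchor weights $t_n$.

The fixed point residual is $O(t_n\sqrt{\log(1/t_n)})$, and this order is optimal. If the nearest point problem has a Lagrange multiplier, the constraint violation is $O(t_n^{3/4})$, and $3/4$ is the largest exponent valid for all such step sizes. Under summable differences, both bounds become $O(t_n)$. For problems with a multiplier, we also find the best exponent when the differences are $O(t_n^s)$, $0<s<1$, and we characterize the bounds on the differences that guarantee a violation of order $t_n$. The lower bounds use infinite-dimensional examples.

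**MSC:** 90C25; 47J25; 65K05

**Keywords:** split feasibility problem; Halpern iteration; variable step size; rate of convergence

## 1 Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}. \tag{1.1}$$
We assume $\Omega\ne\emptyset$ and, after rescaling, $\|A\|\le1$. Put
$$r(x)=\operatorname{dist}(Ax,Q),\qquad f=\tfrac12r^2,\qquad U_n=I-\gamma_n\nabla f=I-\gamma_nA^*(I-P_Q)A .$$
For any sequence we write $\Delta\gamma_n=\gamma_{n+1}-\gamma_n$.

Byrne's CQ algorithm [2] iterates $P_CU_n$ with a constant step size and converges weakly. Xu [3] added an anchor $u$ and obtained strong convergence to $q=P_\Omega u$. Wang and Xu [4] allowed variable step sizes with
$$\sum_n|\Delta\gamma_n|<\infty, \tag{1.2}$$
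and López et al. [5] treated self-adaptive ones. Tang and Liu [6] introduced the schemes
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(t_nu+(1-t_n)U_nx_n\big), \tag{1.3}$$
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(t_nu+(1-t_n)P_CU_nx_n\big). \tag{1.4}$$
They proved that both converge to $q$ with (1.2) weakened to
$$\Delta\gamma_n\to0. \tag{1.5}$$

Their proof gives no rate for either of the two quantities that one can monitor: the fixed point residual $D_n=\|x_n-P_CU_nx_n\|$ and the constraint violation $r(x_n)$. For Halpern's iteration with a fixed operator, residuals of order $1/n$ were obtained by Sabach and Shtern [7] and Lieder [8]. Cheval and Leuştean [9] extended such bounds to related schemes with particular parameter sequences. Barros et al. [10] allow varying operators in $\mathbb R^d$, under an error bound.

We ask whether the passage from (1.2) to (1.5) slows the algorithms down when no error bound is available. Throughout, we assume:

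- (H1) $\alpha_*\le\alpha_n\le1$ for some $\alpha_*>0$;
- (H2) $t_n\in(0,1)$ is nonincreasing, $t_n\to0$, and $\limsup_n\alpha_n^{-1}(t_{n+1}^{-1}-t_n^{-1})<2$;
- (H3) $0<a\le\gamma_n\le b<2$.

For $\alpha_n\equiv1$, the inequality in (H2) is the one used in [10]. It holds for $t_n=(n+2)^{-p}$ with $0<p<1$, and for $t_n=c/(n+n_0)$ with $c\alpha_*>1/2$.

We prove the following orders for both schemes.

| Differences $\Delta\gamma_n$ | $D_n$ | $r(x_n)$, if a multiplier exists |
|---|---|---|
| summable, or $O(t_n)$ | $t_n$ | $t_n$ |
| $O(t_n^s)$, $\frac12\le s<1$ | $t_n\sqrt{\log(1/t_n)}$ | $t_n^{(1+s)/2}$ |
| $O(t_n^s)$, $0<s<\frac12$, or only (1.5) | $t_n\sqrt{\log(1/t_n)}$ | $t_n^{3/4}$ |

The first row follows from familiar arguments and is included for comparison. In the other two rows, the logarithmic factor is optimal for every $a<b$, and the exponents are the largest that hold for all $a<b$. Theorem 3 identifies exactly which bounds $|\Delta\gamma_n|\le\delta_n$ preserve the rate $r(x_n)=O(t_n)$ on problems with a multiplier.

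Two tools in Theorem 1 come from the last-iterate analysis of subgradient methods: the suffix averages of Shamir and Zhang [11], and the use of maxima of affine functions for logarithmic lower bounds, as in Harvey et al. [12].

## 2 Preliminaries

The letters $c,M$ denote positive constants that may change from line to line. Estimates involving them are asserted for large indices.

We use standard facts on projections and convex functions [13]. In particular, $\nabla f$ is firmly nonexpansive. If $z=P_C(y-g)$, $p\in C$ and $\mu>0$, then
$$\|z-p\|^2\le\|y-p\|^2-\|y-z\|^2-2\langle g,z-p\rangle, \tag{2.1}$$
$$\|P_C(y-\mu g)-z\|\le|\mu-1|\,\|y-z\|. \tag{2.2}$$
The second inequality follows from $z=P_C(z+\mu(y-g-z))$.

By (H2), eventually $0\le t_{n+1}^{-1}-t_n^{-1}\le2$. Hence $t_n\ge c/n$ and $\Delta t_n=O(t_n^2)$. Define the window
$$k_N=\lfloor1/(4t_N)\rfloor,\qquad I_N=\{N-k_N,\dots,N\}.$$
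Then $N-k_N\to\infty$, and $t_N\le t_n\le2t_N$ on $I_N$.

**Definition 2.1** A *multiplier* is a vector $w\in N_Q(Aq)$ with $u-q-A^*w\in N_C(q)$, where $N_C,N_Q$ denote normal cones.

This is the Lagrange condition for minimizing $\frac12\|x-u\|^2$ over $\Omega$. When $Q$ is a point, it is the source condition of constrained Tikhonov regularization [14]. It implies
$$\langle u-q,x-q\rangle\le\langle w,Ax-Aq\rangle\le\|w\|\,r(x)\qquad(x\in C). \tag{2.3}$$

We first write both schemes as projected gradient methods. For (1.3), put $\tau_n=t_n$, $\beta_n=\alpha_n$, $y_n=x_n$ and $Q_n=Q$. For (1.4), put $\tau_0=t_0$ and
$$\tau_{n+1}=(1-\alpha_n)\tau_n+\alpha_nt_n,\quad \beta_n=\frac{\alpha_n(1-t_n)}{1-\tau_{n+1}},\quad y_n=\frac{x_n-\tau_nu}{1-\tau_n},\quad Q_n=\frac{Q-\tau_nAu}{1-\tau_n}.$$
In both cases let
$$\Psi_n(y)=\tfrac12(1-\tau_n)\gamma_n\operatorname{dist}^2(Ay,Q_n)+\tau_n\big(\tfrac12\|y\|^2-\langle u,y\rangle\big).$$

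**Lemma 2.1** *We have*
$$y_{n+1}=(1-\beta_n)y_n+\beta_nz_n,\qquad z_n=P_C(y_n-\nabla\Psi_n(y_n)). \tag{2.4}$$
*Here $\alpha_n\le\beta_n\le1$, the sequence $\tau_n$ is nonincreasing, and $0\le\tau_n-t_n\le Mt_n^2$. The map $I-\nabla\Psi_n$ is nonexpansive. If $y_n\in C$, then $\Psi_n(y_{n+1})\le\Psi_n(y_n)$.*

*Proof* Substitution gives (2.4). For (1.4), the identity
$$\tau_{n+1}-t_{n+1}=(1-\alpha_n)(\tau_n-t_n)-\Delta t_n$$
gives $0\le\tau_n-t_n\le Mt_n^2$. Thus $t_n\le\tau_{n+1}\le\tau_n$ and $\beta_n\ge\alpha_n$. Also $1-\beta_n=(1-\alpha_n)(1-\tau_n)/(1-\tau_{n+1})\ge0$. The remaining claims hold because $\Psi_n$ is convex and its gradient has Lipschitz constant at most $\max\{1,b\}<2$. $\square$

For the upper bounds we make two normalizations. First, translate so that $q=0$. All the sequences are bounded, since $\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|\}$.

Second, subtract from $y_n$ the exponentially small vector $\prod_{k<n}(1-\beta_k)\,y_0$, and keep the name $y_n$. Then $y_n\in C$ and $y_{n+1}=y_n-\beta_nd_n$, where $d_n=y_n-z_n$. Moreover,
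$$z_n=P_C\big(y_n-\nabla\Psi_n(y_n)+O(t_n^3)\big)=P_C\big(y_n-\gamma_n\nabla f(y_n)+\gamma_ng_n\big) \tag{2.5}$$
with $\|g_n\|+\|x_n-y_n\|\le Mt_n$. In particular, $D_n=\|d_n\|+O(t_n)$ and $r(x_n)=r(y_n)+O(t_n)$.

**Lemma 2.2** *With these normalizations, uniformly for $p$ in bounded subsets of $C$,*
$$f(y_{n+1})\le f(y_n)-c\|d_n\|^2+Mt_n^2, \tag{2.6}$$
$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2-c\,r(y_n)^2+M\big(r(p)^2+t_n^2\big)+2\beta_n\tau_n\langle u-y_n,y_n-p\rangle. \tag{2.7}$$

*Proof* By (2.5), $\langle\nabla f(y_n)-g_n,d_n\rangle\ge\|d_n\|^2/b$. The descent lemma and $b<2$ give (2.6).

Put $r_n(y)=\operatorname{dist}(Ay,Q_n)$, $\gamma=(1-\tau_n)\gamma_n$ and $R=(I-P_{Q_n})Ay_n$. Then $\langle R,A(y_n-p)\rangle\ge\|R\|^2-\|R\|r_n(p)$. Hence (2.1) yields
$$\begin{aligned}\|z_n-p\|^2\le{}&\|y_n-p\|^2-\big(\|d_n\|^2-2\gamma\|R\|\|d_n\|+2\gamma\|R\|^2\big)+2\gamma\|R\|r_n(p)\\&+2\tau_n\langle u-y_n,y_n-p\rangle+Mt_n\|d_n\|+Mt_n^3 .\end{aligned}$$
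The quadratic form in parentheses is uniformly positive definite, and $r_n=r+O(t_n)$ on bounded sets. Young's inequality and the convexity of $\|\cdot\|^2$ give (2.7). $\square$

The counterexamples will be assembled from finite-dimensional blocks.

**Lemma 2.3** *Consider problems $(C_i,Q_i,A_i)$ with $\|A_i\|\le1$ and each $Q_i$ a point. Suppose that their anchors, their initial points and one solution of each are uniformly bounded. Let $c_i>0$ and $\sum c_i^2<\infty$. Multiply the sets, anchor and initial point of the $i$th problem by $c_i$, and form the Hilbert direct sum.*

*The result is a consistent SFP. For common parameters, the $i$th component of its orbit is $c_i$ times the orbit of the $i$th problem. If the problems have uniformly bounded multipliers $w_i$, then $(c_iw_i)$ is a multiplier of the sum.*

*Proof* All the vectors involved are square summable. Projections and normal cones are computed componentwise, and both schemes commute with scaling. $\square$

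Each block will have an index $N$ and a finite *active interval* containing $N$. Outside the active intervals we take $\gamma_n=a$. By choosing successive blocks far enough apart, we ensure for each block that
$$\gamma_nt_N\le at_n\quad\text{for all }n\text{ before its active interval}. \tag{2.8}$$

## 3 Main results

Every statement below applies to either scheme and to any fixed sequences $\{\alpha_n\},\{t_n\}$ satisfying (H1) and (H2). We begin with the fixed point residual, for which no multiplier is needed.

**Theorem 1**

(i) *If $\Delta\gamma_n\to0$, then $D_n=O\big(t_n\sqrt{\log(1/t_n)}\big)$.*

(ii) *If (1.2) holds or $\Delta\gamma_n=O(t_n)$, then $D_n=O(t_n)$.*

(iii) *Let $0<a<b<2$, $0<s<1$ and $0<\epsilon_n\to0$. There are a consistent SFP, points $u,x_0$ and steps $\gamma_n\in[a,b]$ with $\Delta\gamma_n=O(t_n^s)$ such that $D_n\ne O\big(\epsilon_nt_n\sqrt{\log(1/t_n)}\big)$.*

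*Proof of (i) and (ii)* Fix a large $N$ and write $t=t_N$. By (2.5),
$$d_n=\gamma_n(\xi_n-g_n),\qquad \xi_n=\phi_n+\nu_n,\qquad \phi_n=\nabla f(y_n),\quad \nu_n\in N_C(z_n).$$
Put $h_n=\beta_n\gamma_n$, so that $\Delta y_n=-h_n(\xi_n-g_n)$. For $m<N$, let $S_m$ be the mean of $\|\xi_n\|^2$ over $m\le n<N$ with weights $h_n$.

*Step 1. A long average is small.* Sum (2.7) with $p=0$ over the first half of $I_N$. This gives an index $m_0$ in that half with $f(y_{m_0})\le Mt$. Summing (2.6) from $m_0$ then gives
$$S_{m_0}\le Mt^2. \tag{3.1}$$

On bounded sets, $\nabla\Psi_{n+1}=(\gamma_{n+1}/\gamma_n)\nabla\Psi_n+O(t_n^2+t_n|\Delta\gamma_n|)$. Nonexpansiveness and (2.2) therefore give
$$\|d_{n+1}\|\le(1+M|\Delta\gamma_n|)\|d_n\|+M(t_n^2+t_n|\Delta\gamma_n|).$$
By (3.1), $\|d_n\|\le Mt$ for some $n\in I_N$. Iterating from that index proves (ii).

*Step 2. A one-step estimate.* Assume now that $\Delta\gamma_n\to0$. Let $e_n=\|\Delta\phi_n\|^2+\|\Delta\nu_n\|^2$. Firm nonexpansiveness gives
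$$\langle\Delta\phi_n,\xi_n\rangle\le-h_n^{-1}\|\Delta\phi_n\|^2+Mt\sqrt{e_n}.$$
Also $\Delta z_n=-(h_n+\Delta\gamma_n)\xi_n-\gamma_{n+1}\Delta\xi_n+O(t)$. Since $\langle\Delta\nu_n,\Delta z_n\rangle\ge0$, we get
$$\langle\Delta\nu_n,\xi_n\rangle\le-\big(\beta_n^{-1}+o(1)\big)\langle\Delta\nu_n,\Delta\xi_n\rangle+Mt\sqrt{e_n}. \tag{3.2}$$

Insert these bounds in $\Delta(\|\xi_n\|^2)=2\langle\Delta\xi_n,\xi_n\rangle+\|\Delta\xi_n\|^2$. Using $\beta_n\le1$ and
$$\tfrac2{\gamma_n}\|\Delta\phi_n\|^2+2\langle\Delta\nu_n,\Delta\xi_n\rangle-\|\Delta\xi_n\|^2=\big(\tfrac2{\gamma_n}-1\big)\|\Delta\phi_n\|^2+\|\Delta\nu_n\|^2,$$
we obtain
$$\|\xi_{n+1}\|^2\le\|\xi_n\|^2-ce_n+Mt^2. \tag{3.3}$$
For $m_0\le m<N$ and $k=N-m$, it follows that
$$\sum_{n=m}^{N-1}\Big(e_n+\big|\Delta(\|\xi_n\|^2)\big|\Big)\le M(\|\xi_m\|^2+kt^2). \tag{3.4}$$

*Step 3. Comparison of an average with its first term.* In this step all sums run over $m\le n<N$. The subgradient inequalities for $f$ and for the indicator function of $C$ give
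$$\sum\langle\phi_{n+1}-\phi_m,\Delta y_n\rangle\ge0,\qquad\sum\langle\nu_{n+1}-\nu_m,\Delta z_n\rangle\ge0.$$
Adding them and summing by parts, we find
$$\sum h_n\langle\xi_{n+1}-\xi_m,\xi_n-g_n\rangle\le\sum\langle\Delta\nu_n,d_n\rangle-\langle\nu_N-\nu_m,d_N\rangle. \tag{3.5}$$
By (3.2) and (3.4), the sum on the right is at most $M(\|\xi_m\|^2+kt^2)$. By (3.4), replacing $\xi_{n+1}$ by $\xi_n$ on the left causes an error of the same order.

For the last term, put $Y=\|\xi_N\|^2+\|\xi_m\|^2+S_m+t^2$. Then $\|y_N-y_m\|\le Mk\sqrt Y$, and monotonicity gives
$$\|\phi_N-\phi_m\|^2\le\langle\xi_N-\xi_m,y_N-y_m\rangle-\langle\nu_N-\nu_m,d_N-d_m\rangle.$$
Hence $\|\nu_N-\nu_m\|\le M\sqrt{kY}$, and the last term of (3.5) is at most $M\sqrt k\,Y$.

Finally, $2\langle\xi_n-\xi_m,\xi_n-g_n\rangle\ge\|\xi_n\|^2-\|\xi_m\|^2-\|g_n\|^2$. Dividing (3.5) by $\sum h_n$ yields
$$S_m-\|\xi_m\|^2\le Mt^2+Mk^{-1/2}(S_m+\|\xi_N\|^2). \tag{3.6}$$
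Here we absorbed $\|\xi_m\|^2$ into $S_m$ on the right, since (3.6) is trivial when $\|\xi_m\|^2>S_m$.

*Step 4. Suffix averaging.* For $k\ge2$,
$$S_{m+1}-S_m=\frac{h_m}{h_{m+1}+\dots+h_{N-1}}\,(S_m-\|\xi_m\|^2)\le\frac{Mt^2}k+\frac{M}{k^{3/2}}(S_m+\|\xi_N\|^2).$$
Starting from (3.1), we obtain for each fixed $k_0$
$$S_{N-k_0}\le Mt^2\log(1/t)+Mk_0^{-1/2}\|\xi_N\|^2,$$
with $M$ independent of $k_0$. By (3.3), $\|\xi_N\|^2\le S_{N-k_0}+Mk_0t^2$. Choosing $k_0$ large proves (i). $\square$

*Proof of (iii)* We make the orbit follow a polygon whose sides shrink geometrically while the squared speed grows linearly.

*Step 1. The polygon.* Extend the following values with period four:
$$(\sigma_1,\dots,\sigma_4)=(2,0,1,3),\qquad(\omega_1,\dots,\omega_4)=(-2,-\tfrac23,2,\tfrac23).$$
Choose $B\ge2$ with $(B+4)/(B-1)\le b/a$. Put $\rho_0=B+4$, $\rho_k=B+\sigma_k+\omega_k$ and $\gamma^{(k)}=a\rho_0/\rho_k\in[a,b]$.

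Fix a large integer $m$. The constants below do not depend on it. Take orthonormal vectors $v,b_1,\dots,b_{m+1},b'_1,\dots,b'_m$, and for $1\le k\le m$ define
$$\eta_k=b_k+b_{k+1}+\tfrac12\sum_{l\le k}b'_l,\qquad \xi_k=(B+\sigma_k)v+\eta_k,\qquad v_k=\rho_kv-\xi_k=\omega_kv-\eta_k.$$
Checking the four residue classes gives
$$\langle\xi_k-\xi_l,v_l\rangle=(\sigma_k-\sigma_l)\omega_l+2-\mathbf 1_{k=l+1}\ge0\qquad(l<k), \tag{3.7}$$
$$\langle\xi_{k+1}-\xi_k,v_{k+1}\rangle\ge\tfrac1{12},\qquad \langle\xi_l-\xi_k,v_l\rangle\ge-9(l-k)\qquad(l>k). \tag{3.8}$$

Let $K$ be a large absolute constant and $T>0$. Put
$$p_k=T\sum_{l\le k}K^{-l}v_l,\qquad \varphi_k=T\sum_{l\le k}K^{-l}\langle\xi_l,v_l\rangle,\qquad F_k(e)=\varphi_k+\langle\xi_k,e-p_k\rangle,$$
and $F=\max_{1\le k\le m}F_k$. For $0\le i<k$, (3.7) gives
$$\varphi_i-F_k(p_i)=T\sum_{i<l<k}K^{-l}\langle\xi_k-\xi_l,v_l\rangle\ge0.$$
For $i>k$, this difference equals $T\sum_{k<l\le i}K^{-l}\langle\xi_l-\xi_k,v_l\rangle$. It is nonnegative by (3.8), since the first term dominates. Thus $F=F_k$ on $[p_{k-1},p_k]$.

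The polygon lies in the cone
$$S=\{e:\langle v,e\rangle\le0,\ \langle\rho_0v-\xi_1,e\rangle\le0\}.$$
Indeed, the two functionals equal $-2$ and $-7/4$ at $v_1$, and they are uniformly bounded on the $v_l$.

*Step 2. The block.* Let $N$ be the first index with $t_N^{1-s}\le K^{-6m}$. Put
$$t=t_N,\qquad L=\lceil t^{-s}\rceil,\qquad T=K^{2m}L,\qquad\varepsilon=K^{-2m}.$$
Define
$$C=\{t(e,\lambda):e\in S,\ \lambda\ge\varepsilon F(e)\},\qquad A(e,\lambda)=\sqrt t\,\lambda/\varepsilon,\qquad Q=\{-\sqrt t\}.$$
Take $u=(a\rho_0v,0)$ and $y_0=0$. Then $\|A\|\le1$. Since $F(0)=0$ and $\langle\xi_k,v_1\rangle\le-1$, the point $(v_1,-\varepsilon)$ is a solution.

Write $\Gamma(e)=t(e,\varepsilon F(e))$. For $e\in[p_{k-1},p_k]$, the vector $(\xi_k,-1/\varepsilon)$ is normal to $C$ at $\Gamma(e)$. For $n<N$ and some $\tilde\gamma\in(0,\gamma_n]$,
$$-\nabla\Psi_n(0)=\tilde\gamma t(\xi_1,-1/\varepsilon)+\tilde\gamma t(\rho_0v-\xi_1,0)+\rho_0(a\tau_n-\tilde\gamma t)(v,0).$$
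By (2.8), this vector lies in $N_C(0)$. Hence $y_N=0$.

*Step 3. Following the polygon.* Define the step sizes and reference points $\bar e_n$ as follows, starting from $\bar e_N=p_0=0$. For $k=1,\dots,m$:

1. Wait at $p_{k-1}$ for $L$ steps while $\gamma_n$ moves linearly to $\gamma^{(k)}$.
2. Keep $\gamma_n=\gamma^{(k)}$ and set $\bar e_{n+1}=\bar e_n+\beta_n\gamma^{(k)}v_k$ as long as $\bar e_n+\gamma^{(k)}v_k\in[p_{k-1},p_k]$.
3. When this fails, set $\bar e_{n+1}=p_k$.

Finally, return $\gamma_n$ to $a$ in $L$ steps. The active interval has length $O(T)=o(1/t)$, and $|\Delta\gamma_n|\le Mt_n^s$ on it.

On this interval, for $e$ on the polygon,
$$-\nabla\Psi_n(\Gamma(e))=t(a\rho_0v,-\gamma_n/\varepsilon)+O(t^2T/\varepsilon),$$
and $t^2T/\varepsilon\le Mt\varepsilon$. During a move along side $k$, with $e'=\bar e_n+\gamma_nv_k$, we therefore have
$$\Gamma(\bar e_n)-\nabla\Psi_n(\Gamma(\bar e_n))=\Gamma(e')+\gamma_nt(\xi_k,-1/\varepsilon)+O(t\varepsilon m).$$
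Its projection onto $C$ is $\Gamma(e')+O(t\varepsilon m)$.

Thus $\Gamma(\bar e_n)$ satisfies (2.4) up to an error $O(t\varepsilon m)$ in each of the $O(T)$ moving steps. The same normal vectors show that the error is $O(t\sqrt m)$ in each of the other $O(mL)$ steps. Since each step of (2.4) is nonexpansive,
$$\|y_n-\Gamma(\bar e_n)\|\le Mtm^2L.$$

The image of the last side has length at least $\frac12tLK^m\sqrt m$, and it is traversed in at most $MLK^m$ steps. Hence $\|\Delta y_n\|\ge ct\sqrt m$ for some $n$. Since $D_n\ge\|\Delta y_n\|-Mt$ and $m\ge c\log(1/t)$, we get
$$D_n\ge ct_n\sqrt{\log(1/t_n)}.$$
Apply Lemma 2.3 with $c_i=2^{-i}$, choosing the $i$th block so late that $\epsilon_n\le4^{-i}$ on its active interval. $\square$

For the constraint violation, the loss is a power of $t_n$.

**Theorem 2** *For $0\le s\le1$, let $p(s)=\max\{\frac34,\frac{1+s}2\}$.*

(i) *If a multiplier exists and $\Delta\gamma_n=O(t_n^s)$, then*
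$$\|x_n-q\|=O(\sqrt{t_n}),\qquad r(x_n)=O\big(t_n^{p(s)}\big).$$
*In particular, $r(x_n)=O(t_n^{3/4})$ for all steps satisfying (H3).*

(ii) *Let $s<1$ and $p>p(s)$. If $0<a<b<2$ and $b/a$ is large enough, there are a problem with a multiplier, an initial point and steps $\gamma_n\in[a,b]$ such that*
$$\Delta\gamma_n\to0,\qquad\Delta\gamma_n=O(t_n^s),\qquad r(x_n)\ne O(t_n^p).$$

(iii) *For every $s<1$ and $0<a<b<2$, such an example exists with some $p<1$.*

*Proof of (i)* By (2.3) and (2.7) with $p=0$,
$$\|y_{n+1}\|^2\le(1-2\alpha_nt_n)\|y_n\|^2+Mt_n^2.$$
Since $t_n/t_{n+1}\le1+(2-c)\alpha_nt_n$, the usual induction gives $\|y_n\|^2\le Mt_n$.

Put
$$E_n(y)=r(y)^2+t_n|\langle u,y\rangle|+t_n\|y\|^2+t_n^2.$$
By (2.3), $-\langle u,y\rangle\ge|\langle u,y\rangle|-2\|w\|r(y)$ on $C$. Hence, for a large constant $M_0$, the function $\Psi_n+M_0t_n^2$ lies between $cE_n$ and $ME_n$ on bounded subsets of $C$. Write $\mathcal E_n=\Psi_n(y_n)+M_0t_n^2$. The same inequality turns (2.7) into
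$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2-c\,\mathcal E_n+ME_n(p). \tag{3.9}$$
Taking $p=0$ gives
$$\sum_{n\in I_N}\mathcal E_n\le Mt_N. \tag{3.10}$$

Between $n$ and $n+1$, both $\tau_n$ and $\operatorname{dist}(Ay,Q_n)$ change by $O(t_n^2)$. Thus $|\Psi_{n+1}-\Psi_n|\le M(t_n+|\Delta\gamma_n|)E_n$ on bounded sets. Also $\Psi_n(y_{n+1})\le\Psi_n(y_n)+Mt_n^3$ by (2.5). Therefore
$$\mathcal E_{n+1}\le\big(1+Mt_n+M|\Delta\gamma_n|\big)\mathcal E_n. \tag{3.11}$$

For $1\le k\le k_N$, (3.10) provides an index $m\in(N-k,N]$ with $\mathcal E_m\le Mt_N/k$. By (2.6),
$$r(y_N)^2\le M(t_N/k+kt_N^2).$$
The choice $k=\lceil t_N^{-1/2}\rceil$ gives $r(y_N)^2\le Mt_N^{3/2}$. Choosing instead $k=\min\{k_N,\lceil t_N^{-s}\rceil\}$ and using (3.11) gives $\mathcal E_N\le Mt_N^{1+s}$. $\square$

For the lower bounds, we let the step size alternate between $a$ and $b$ on shorter and shorter time intervals. Each change releases one new coordinate, while the earlier coordinates have too little time to move back.

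Fix $\kappa_0>1$ and $\lambda\in(1/\kappa_0,1)$. Choose $\mu<1$ and $\eta,G_0>1$, all so close to $1$ that $\eta G_0(G_0-\lambda)\le\mu\kappa_0\lambda(1-\lambda)$. For $b/a\ge\kappa_0$, define $G\ge G_0$ by
$$\eta\,G(G-\lambda)=\mu\,(b/a)\,\lambda(1-\lambda). \tag{3.12}$$
Note that $G\to\infty$ as $b/a\to\infty$.

From now on, $\gamma^{(j)}=a$ for even $j$ and $\gamma^{(j)}=b$ for odd $j$. Put
$$\rho_{2i}=G^i,\qquad\rho_{2i+1}=\lambda G^i,\qquad\sigma_0=1,\qquad\sigma_j=\rho_j-\rho_{j-1}\quad(j\ge1),$$
$$\theta_0=aG_0,\qquad\theta_j=\gamma^{(j)}\rho_j\quad(j\ge1),\qquad h_j=\theta_j\rho_j .$$

**Lemma 3.1** *Let $\varepsilon>0$ be sufficiently small in terms of $\kappa_0,\{\alpha_n\},\{t_n\}$ only. There is $M_1$, which may also depend on $a,b,\varepsilon$, with the following property. Let $m\ge2$ be even, let $n_0<\dots<n_m=N$ with $N$ large, and let $T_0,\dots,T_m$ be positive integers. Suppose that:*

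(a) *$T_j\le n_j-n_{j-1}\le\varepsilon T_{j-1}h_{j-1}/h_j$ for $1\le j\le m$;*

(b) *$t_NT_0\le\varepsilon$ and $T_m\ge M_1(\eta^2G)^m$;*

(c) *the steps satisfy (H3), (2.8) holds for $n<n_0$, and $\gamma_n=\gamma^{(j)}$ for $n_j-T_j\le n\le n_j$, $1\le j\le m$.*

*Then there is a finite-dimensional problem with $Q=\{0\}$ and $q=0$ such that*
$$r(x_N)\ge\tfrac14t_NG^{m/2}.$$
*Its anchor, its initial point and one of its multipliers are bounded independently of $m$ and $N$.*

*Proof* In this proof, $c$, $M$ and the constants implied by $\asymp$ are independent of $a,b,m,\varepsilon$.

*Step 1. Algebra.* We have $|\sigma_j|\asymp\rho_j$. For odd $i$, we have $\sigma_i<0$ and $\sigma_{i+1}\ge|\sigma_i|$, and (3.12) reads
$$\eta\,\theta_{i+1}\sigma_{i+1}=\mu\,\theta_i|\sigma_i|.$$
Thus $\theta_{i+1}\le\mu\theta_i$ and $h_{i+1}\asymp h_i$ for odd $i$. It follows that $\theta_0\le\theta_2\le\theta_1$ and
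$$\sum_{i\le j}\rho_i\le M\rho_j,\qquad\sum_{i\le j}h_i\le Mh_j,\qquad b\rho_{j-1}^2\le Mh_j. \tag{3.13}$$

For $\pi\ge0$, consider $\sum_{i=j+1}^k(\pi-\theta_i)\sigma_i\eta^i$. Pair each odd index $i$ with $i+1$. Such a pair contributes at least
$$\big[(1-\eta^{-1})\pi+(\mu^{-1}-1)\theta_{i+1}\big]\sigma_{i+1}\eta^{i+1}.$$
Only an even first index or an odd last index can remain unpaired.

Take $\pi=\theta_j$ with $j\ge1$. An even first index satisfies $\theta_{j+1}\le\mu\theta_j$, and an odd last index satisfies $\theta_k\ge G\theta_j$. So every group is nonnegative, and the last group gives
$$\sum_{i=j+1}^k(\theta_j-\theta_i)\sigma_i\eta^i\ge c(\theta_j+\theta_k)\rho_k\eta^k\qquad(k>j\ge1). \tag{3.14}$$
The same grouping shows that
$$\sum_{i=1}^k(\pi-\theta_i)\sigma_i\eta^i\ge0\qquad(0\le\pi\le\theta_1). \tag{3.15}$$

Let
$$P=\{Z\in\mathbb R^{m+1}:0\le Z_0\le1,\ 0\le Z_{i+1}\le\eta Z_i\}.$$
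Its vertices are $0$ and the points $(1,\eta,\dots,\eta^k,0,\dots,0)$. Checking at the vertices with (3.13) and (3.14), we obtain
$$\sum_{i>j}(\theta_j-\theta_i)\sigma_iZ_i\ge c\sum_{i>j}(\theta_j\rho_i+h_i)Z_i\qquad(Z\in P,\ j\ge1). \tag{3.16}$$

*Step 2. The block.* Put $t=t_N$ and $W_i=\sqrt\varepsilon\,T_ih_i$. Give $\mathbb R^{m+1}$ the norm $\|Z\|^2=\sum W_iZ_i^2$, and define
$$C=tP,\qquad AZ=\sum\sigma_iZ_i,\qquad\langle u,Z\rangle=\sum\theta_i\sigma_iZ_i,\qquad y_0=t(1,0,\dots,0).$$
By (3.15), $\langle u,Z\rangle\le\theta_0AZ$ on $P$. Hence $q=0$, and $\theta_0\in(0,2)$ is a multiplier.

By (a), $W_i\le\varepsilon W_{i-1}$ and $N-n_0\le T_0$. Consequently $t\|Z\|^2\le2tW_0\le2\varepsilon h_0$ on $P$, and $1\le\tau_n/t\le1+M\varepsilon$ for $n_0\le n\le N$. Furthermore,
$$\|A\|^2\le\frac M{a\sqrt\varepsilon\,T_m},\qquad\|u\|^2\le\frac{MaG^m}{\sqrt\varepsilon\,T_m},\qquad\max_P(AZ)^2\le M(\eta^2G)^m.$$
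Choose $M_1$ so large that $\|A\|^2$, $\|u\|^2$ and $\max_P\|A^*AZ\|^2$ are at most $\min\{\frac14,\varepsilon h_0\}$.

For (1.4), append one coordinate on which $C$ is $\{0\}$, on which $A$ has coefficient $\frac12$, and on which the anchor has entry $-2Au$. The new anchor lies in the kernel of the new operator, so $Q_n=\{0\}$. This coordinate plays no other role.

For both schemes, $Z^n=y_n/t$ now follows (2.4) on $P$ with the functions
$$\psi_n(Z)=\tfrac12(1-\tau_n)\gamma_n(AZ)^2+\tfrac12\tau_n\|Z\|^2-(\tau_n/t)\langle u,Z\rangle .$$
For $n<n_0$, put $\pi=(1-\tau_n)\gamma_nt/\tau_n\le a$. At $Z^0$, the derivative of $(t/\tau_n)\psi_n$ towards $0$ is $\theta_0-\pi-tW_0\ge0$. Its derivatives towards the other vertices are the sums in (3.15). Hence $Z^0$ minimizes $\psi_n$ on $P$, and $Z^{n_0}=Z^0$.

For $n_0\le n\le N$, we have $\|\nabla\psi_n\|^2\le M\varepsilon h_0$ on $P$. By convexity, for $p\in P$,
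$$\|Z^{n+1}-p\|^2\le\|Z^n-p\|^2-2\beta_n\big(\psi_n(Z^n)-\psi_n(p)\big)+M\varepsilon h_0. \tag{3.17}$$
The multiplier inequality also gives
$$\tilde\psi_n(Z):=(t/\tau_n)\psi_n(Z)+2G_0h_0\ge\tfrac18\gamma_n(AZ)^2\qquad(Z\in P). \tag{3.18}$$

*Step 3. The induction.* Write $A_jZ=\sum_{i\le j}\sigma_iZ_i$. For a small constant $\zeta$, we prove for $0\le j\le m$ that
$$|A_jZ^{n_j}-\rho_j|+\sum_{i>j}\rho_iZ_i^{n_j}\le\zeta\rho_j,\qquad\sum_{i>j}h_iZ_i^{n_j}\le\zeta h_j, \tag{3.19}$$
$$|Z_i^n-Z_i^{n_{j-1}}|\le\zeta2^{i-j}\qquad(i<j,\ n_{j-1}\le n\le n_j). \tag{3.20}$$
The case $j=0$ is clear.

Since $\sigma_iZ_i=A_iZ-A_{i-1}Z$, these statements up to stage $j$ imply $|Z_i^n-1|\le M\zeta$ for $n_i\le n\le n_j$. Fix $\zeta$ so small that errors of this size are below $\min\{\frac12,\frac{\eta-1}{\eta+1}\}$. We choose $\varepsilon$ afterwards.

Assume the statements up to stage $j-1$. For $p=Z^{n_{j-1}}$, (3.13) gives $\psi_n(p)\le Mh_j$, whatever the value of $\gamma_n\in[a,b]$. By (3.17), (3.18) and (a),
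$$\|Z^n-Z^{n_{j-1}}\|^2\le M(n_j-n_{j-1})h_j\le M\sqrt\varepsilon\,W_{j-1}\qquad(n_{j-1}\le n\le n_j).$$
Therefore
$$|Z_i^n-Z_i^{n_{j-1}}|\le M\varepsilon^{1/4}\varepsilon^{(j-1-i)/2}\qquad(i<j), \tag{3.21}$$
which proves (3.20).

Next let $n'=n_j-T_j$ and take $p=(Z_0^{n'},\dots,Z_{j-1}^{n'},p_j,0,\dots,0)$, with $p_j$ determined by $Ap=\rho_j$. Then $|p_j-1|\le M\zeta$, so $p\in P$. The constraints defining $P$ give
$$\|Z^{n'}-p\|^2\le M\sum_{i\ge j}W_i\eta^{2(i-j)}\le MW_j.$$
Summing (3.17), we find $n\in[n',n_j)$ with $\psi_n(Z^n)\le\psi_n(p)+M\sqrt\varepsilon\,h_j$.

On $[n',n_j]$, the function $\tilde\psi_l$ depends on $l$ only through the coefficient $(1-\tau_l)t/\tau_l$. This coefficient is nondecreasing and lies in $[1-M\varepsilon,1]$. Thus (3.18) and the descent property in Lemma 2.1 give
$$\tilde\psi_{n_j}(Z^{n_j})\le(1+M\varepsilon)\tilde\psi_n(Z^n)\le Mh_j.$$
In particular, $\gamma^{(j)}(AZ^{n_j})^2\le Mh_j$. For the function
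$$\Phi(Z)=\tfrac12\gamma^{(j)}(AZ)^2-\langle u,Z\rangle=\tfrac12\gamma^{(j)}(AZ-\rho_j)^2-\tfrac12h_j+\sum_i(\theta_j-\theta_i)\sigma_iZ_i,$$
these estimates yield $\Phi(Z^{n_j})\le\Phi(p)+M\sqrt\varepsilon\,h_j$.

By (3.13) and (3.21), the terms with $i<j$ at the two points differ in total by at most $M\varepsilon^{1/4}h_j$. The term $i=j$ vanishes. Hence (3.16) gives
$$\gamma^{(j)}(AZ^{n_j}-\rho_j)^2+\sum_{i>j}(\theta_j\rho_i+h_i)Z_i^{n_j}\le M\varepsilon^{1/4}h_j .$$
This proves (3.19) for small $\varepsilon$.

At $j=m$ we obtain $AZ^N\ge\frac12\rho_m=\frac12G^{m/2}$. Since $r(x_N)\ge(1-\tau_N)tAZ^N$, the lemma follows. $\square$

*Proof of Theorem 2(ii) and (iii)* It suffices to treat $\frac12\le s<1$. For a large even $m$, let $N$ be the first index with $t_N^{s-1}\ge(4G/\varepsilon)^m$. Put
$$T_m=\lceil t_N^{-s}\rceil,\qquad T_{j-1}=\Big\lceil\frac{2T_jh_j}{\varepsilon h_{j-1}}\Big\rceil,\qquad n_m=N,\qquad n_{j-1}=n_j-2T_j.$$
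On the first half of $[n_{j-1},n_j]$, let $\gamma_n$ move linearly from $\gamma^{(j-1)}$ to $\gamma^{(j)}$. On the second half, keep it constant. Then $|\Delta\gamma_n|\le2/T_m\le2t_n^s$.

Conditions (a) and (c) hold by construction and (2.8). Since $T_0\le(3G/\varepsilon)^mT_m$, we have $t_NT_0\le2(3/4)^m$. Since $s\ge\frac12$, we have $T_m\ge t_N^{s-1}\ge(4G/\varepsilon)^m$. So (b) holds for large $m$.

Apply Lemma 2.3 to a sparse sequence of these blocks, with scale factors $1/m$. The resulting problem has a multiplier. Along the chosen indices,
$$r(x_N)\ge\frac{t_NG^{m/2}}{4m}\ge\frac{c\,t_N^{\,1-\vartheta(1-s)/2}}{\log(1/t_N)},\qquad\vartheta=\frac{\log G}{\log(4G/\varepsilon)}.$$
Taking $\kappa_0=b/a$ proves (iii), because $\vartheta>0$. For (ii), fix $\kappa_0=2$. Then $\varepsilon$ is fixed, so $\vartheta\to1$ as $b/a\to\infty$. $\square$

We finally characterize the bounds on the variation that prevent any loss. For a sequence $\delta_n\ge0$, put
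$$V_N=\sum_{j\ge0:\ 2^{j+1}\le k_N}\min\Big\{1,\sum_{2^j\le N-n<2^{j+1}}\delta_n\Big\}.$$
Looking back from time $N$, this counts the dyadic time scales on which the step size is allowed to change.

**Theorem 3** *Let $0<a<b<2$ and $\delta_n\ge0$. The following are equivalent.*

(i) *$r(x_n)=O(t_n)$ for every problem with a multiplier, every initial point and all steps $\gamma_n\in[a,b]$ with $|\Delta\gamma_n|\le\delta_n$.*

(ii) *$\sup_NV_N<\infty$.*

*Proof* Denote the terms of $V_N$ by $v_0,\dots,v_{J-1}$.

*(ii) implies (i).* Let $\mu_j=\min\{\mathcal E_n:N-2^j<n\le N\}$. By (3.10), $\mu_J\le Mt_N^2$. Suppose that $\mu_{j+1}$ is attained at $n^*$.

If $n^*>N-2^j$, then $\mu_j=\mu_{j+1}$. Otherwise, summing (3.9) from $n^*$ to $N$ with $p=y_{n^*}$ gives $\mu_j\le M\mu_{j+1}$. When $v_j<1$, we can instead apply (3.11) from $n^*$ to $N-2^j+1$. In all cases,
$$\mu_j\le\exp\big(Mv_j+M2^jt_N\big)\,\mu_{j+1}.$$
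Hence $\mathcal E_N=\mu_0\le Me^{MV_N}t_N^2$, which proves (i).

*(i) implies (ii).* Suppose that $V_N$ is unbounded. Fix an even $m$, then a large integer $k$. There are arbitrarily large $N$ with $V_N\ge(m+2)(k+3)$.

Starting from $0$, cut the indices of the $v_j$ into consecutive groups of two alternating kinds. A group of the first kind has $k$ indices. A group of the second kind has $\sum v_j\in[2,3)$. Since $v_j\le1$, we obtain $m+1$ groups of the first kind, separated by $m$ of the second, with at least $k$ indices left over.

Let the groups of the first kind start at $0=i_m<\dots<i_0$. Put
$$n_j=N+1-2^{i_j},\qquad T_j=(2^k-1)2^{i_j}.$$
Then
$$T_j\le n_j-n_{j-1}\le\frac{T_{j-1}}{2^k-1},\qquad t_NT_0\le2^{-k},\qquad T_m=2^k-1 .$$
So (a) and (b) of Lemma 3.1 hold if $k$ is large.

The sum of $\delta_n$ over $n_{j-1}\le n<n_j-T_j$ is at least $2>b-a$. We can therefore move $\gamma_n$ from $\gamma^{(j-1)}$ to $\gamma^{(j)}$ on this interval with $|\Delta\gamma_n|\le\delta_n$. Together with (2.8), this gives (c).

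Lemma 2.3, with scale factors $1/m$, now gives a problem with a multiplier for which $r(x_N)/t_N\ge G^{m/2}/(4m)\to\infty$. Thus (i) fails. $\square$

**Remark 3.1** The criterion of Theorem 3 holds under condition (1.2) of Wang and Xu, and for $\delta_n=O(t_n)$. It also permits a bounded number of arbitrary jumps in each window $I_N$, so it does not require (1.5). It fails whenever $\delta_n/t_n\to\infty$, however slowly.

## 4 Conclusions

The step size condition of Tang and Liu preserves the limit of the anchored CQ algorithms, but it can reduce their speed. Under (H1)–(H3), the fixed point residual loses a factor $\sqrt{\log(1/t_n)}$ in the worst case. For problems with a multiplier, the best general exponent for the constraint violation falls from $1$ to $3/4$, and Theorem 3 gives the exact bounds on the variation that prevent this loss.

All our examples have $Q$ equal to a point, so these effects already occur for linear equations with a convex constraint. We have not determined the best exponent for a fixed ratio $b/a$, or whether the losses can occur for a single finite-dimensional problem.
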